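# Robustness Limits of the Least Square Regression Model with Fixed Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering partitions data according to the subspaces on which they lie, and the least square regression (LSR) model is a standard way to compute the affinities it needs. For uniform inliers on a $d$-dimensional subspace of $\mathbb R^D$ and uniform outliers, Yamaguchi et al. proved that the ratio of the outliers' contribution to the inliers' contribution tends to $d/D$ times the ratio of their numbers. This paper determines how far the factor $d/D$ can be improved by running LSR on $r$ nonlinear features. We use the same large-sample model, with features fixed in advance and a uniformly random subspace. First, for every unit-norm feature map and every hyper-parameter, the factor for the expected contributions is at least $1/G(r)$. Here $G(r)$ is the sum of the $r$ largest squared singular values of the spherical Radon transform. Second, this constant is the best possible for every $r$. Since $G(D)=D/d$, ordinary LSR is exactly optimal among maps with $D$ features. Third, for $d\le D/2$ and $r$ polynomial in $D$, the same limit governs the squared coefficients of every method whose coefficients are linear in the features. This holds up to logarithmic factors, after a small fraction of inliers is set aside. Finally, for such $r$, bounded leverage and a fixed hyper-parameter, the squared coefficients of LSR itself obey a stricter limit, which tensor powers attain up to logarithmic factors.

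## 1 Introduction

Many subspace clustering methods write each data point as a linear combination of the others and use the coefficients as affinities [3, 12]. Outliers damage this construction by taking part in the representation of inliers. We ask how small their part can be made at a given computational cost.

**Prior Work:** LSR was introduced by Lu et al. [12] and has kernel variants [15]. Yamaguchi et al. [14] analyzed $N^m$ uniform inliers on a $d$-dimensional subspace, mixed with $N^o$ uniform outliers in $\mathbb R^D$. They showed that the ratio of the outliers' contribution to the inliers' contribution converges to

$$\frac{N^o}{N^m}\cdot\frac dD. \tag{1}$$

They also interpreted the hyper-parameter through random sampling, recommended large values for it, and accelerated LSR by the Woodbury identity.

The quantity $d/D$ also appears in robust subspace recovery. It is the threshold for Tyler's M-estimator [11], and passing it on worst-case data is hard under the small set expansion hypothesis [7]. In a smoothed model, Bhaskara et al. [2] lowered the threshold to about $(d/D)^\ell$ by lifting $x$ to $x^{\otimes\ell}$. These results leave open whether a better lifting of the same dimension exists. We know of no earlier lower bound on the factor in Eq. (1) that covers arbitrary feature maps.

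Our tools come from other areas. Klartag and Regev [10] and Grupel [5] used the Radon transform to study how a random subspace samples one function. We need to control a whole space of functions, for which we use a matrix chaos inequality [1, 6]. Our use of Bessel's inequality follows dimension lower bounds for linear methods, such as [9]. The plateaus in our bounds resemble those of kernel regression [4].

**LSR:** Let $\phi$ map the data to $\mathbb R^r$, and write $\phi_j=\phi(x_j)$. LSR minimizes $\|\Phi-\Phi Z\|_F^2+\lambda\|Z\|_F^2$ subject to $Z_{ii}=0$, where $\Phi=[\phi_1,\dots,\phi_N]$. For $j\ne i$, the solution is

$$Z_{ji}=\phi_j^{\mathrm T}\Big(\sum_{l\ne i}\phi_l\phi_l^{\mathrm T}+\lambda I\Big)^{-1}\phi_i. \tag{2}$$

The Woodbury formula of [14] computes $Z$ in $O(N^2r+Nr^2+r^3)$ time, so $r$ measures the cost. Ordinary LSR is the case $\phi(x)=x$.

**Contributions:** All results concern the large-sample limit of the model above, with a random subspace and with features that do not depend on the data. Define

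$$\Gamma_1(r)=\max_{j\ge0}\frac{\min(r,D^{j})}{d^j},\qquad \Gamma_2(r)=\max_{j\ge0}\frac{\min(r,D^{2j})}{d^j},$$

where $j$ ranges over integers.

- We prove that no unit-norm map with $r$ features and no choice of $\lambda$ improves the factor $d/D$ beyond an explicit number $1/G(r)$, for the expected contributions (Theorem 1). In particular, Eq. (1) is exactly optimal when $r=D$.
- We construct maps showing that $G(r)$ is the best constant for every $r$ (Theorem 2). For $d\le D/2$ and polynomial $r$, it has order $\Gamma_2(r)$.
- For polynomial $r$, we bound every method whose coefficients are linear in the features, even one that knows the subspace. Outside a small exceptional set, its mean squared coefficient on inliers exceeds that on outliers by a factor of at most $\Gamma_2(r)$, up to logarithms (Theorem 3).
- For LSR itself, with polynomial $r$, fixed $\lambda$ and bounded leverage, the best such factor is $\Gamma_1(r)$, up to logarithms (Theorem 4).

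| $r$ | $D$ | $D^2$ | $dD^2$ | $D^3$ | $D^4$ |
|---|---|---|---|---|---|
| $\Gamma_2(r)$ | $D/d$ | $D^2/d$ | $D^2/d$ | $D^3/d^2$ | $D^4/d^2$ |
| $\Gamma_1(r)$ | $D/d$ | $D^2/d^2$ | $D^2/d^2$ | $D^3/d^3$ | $D^4/d^4$ |

## 2 Deriving the Optimal Factor via the Radon Transform

**Setting:** Let $2\le d<D$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^D$, and $\sigma_S$ the one on the unit sphere of a $d$-dimensional subspace $S$. We write $\mathbb E_S$ for the expectation over a uniformly random $S$, so $\mathbb E_S\sigma_S=\sigma$. We draw $N^m=ak$ inliers from $\sigma_S$ and $N^o=bk$ outliers from $\sigma$, independently, and let $k\to\infty$.

A *feature map* is a Borel map $\phi$ from the unit sphere of $\mathbb R^D$ to the unit sphere of $\mathbb R^r$, chosen independently of $S$ and the sample. The hyper-parameter is any deterministic sequence $\lambda>0$ with $\lambda/k\to\kappa\in[0,\infty]$. A fixed $\lambda$ gives $\kappa=0$, and the large-$\lambda$ limit of [14] corresponds to $\kappa=\infty$. Put

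$$\Sigma=\int\phi\phi^{\mathrm T}d\sigma,\qquad \Sigma_S=\int\phi\phi^{\mathrm T}d\sigma_S.$$

We may assume that $\Sigma$ is invertible. Otherwise we restrict to its range, which lowers $r$ and changes nothing for almost every $S$.

**Definition 1** (Contributions, following [14]). *For an inlier $x_i$, let $\mathrm{Cont}_i^m$ and $\mathrm{Cont}_i^o$ be the sums of $Z_{ji}\langle\phi_j,\phi_i\rangle$ over inliers $j$ and over outliers $j$, respectively. Let $C^m(S)$ and $C^o(S)$ be the limits of their averages over the inliers $i$. When $\kappa=\infty$, both are multiplied by $\lambda/k$ before taking the limit.*

Deleting one point changes the matrix inverted in Eq. (2) by at most $1$ in norm. The law of large numbers therefore gives, almost surely,

$$C^m(S)=a\operatorname{tr}(\Sigma_ST^{-1}\Sigma_S),\qquad C^o(S)=b\operatorname{tr}(\Sigma T^{-1}\Sigma_S). \tag{3}$$

Here $T=a\Sigma_S+b\Sigma+\kappa I$ if $\kappa<\infty$, and $T=I$ if $\kappa=\infty$.

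**Spherical harmonics:** Let $\Pi_j$ be the projection in $L^2(\sigma)$ onto the spherical harmonics of degree $2j$, and let $n_j$ be their dimension. Then

$$r_\ell:=n_0+\dots+n_\ell=\binom{D+2\ell-1}{2\ell}\in\Big[\frac{D^{2\ell}}{(2\ell)!},\,D^{2\ell}\Big].$$

An orthonormal basis $\{Y\}$ of degree $2j$ satisfies $\sum_YY(x)Y(y)=n_jP_j(\langle x,y\rangle)$. Here $P_j$ is the Gegenbauer polynomial of degree $2j$ with $P_j(1)=1$.

The singular value decomposition of the Radon transform [5, Section 2] states that, for $g\in L^2(\sigma)$,

$$\mathbb E_S\Big(\int g\,d\sigma_S\Big)^2=\sum_{j\ge0}\mu_j\|\Pi_jg\|_2^2,\qquad \mu_j=\int P_j(\langle x,y\rangle)\,d\sigma_S(y), \tag{4}$$

where $x$ is any unit vector in $S$.

To evaluate $\mu_j$, write $P_j(t)={}_2F_1(-j,j+\frac D2-1;\frac{D-1}2;1-t^2)$. Under $\sigma_S$, the variable $1-\langle x,y\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Termwise integration and the Pfaff–Saalschütz identity give

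$$\mu_j={}_3F_2\Big(-j,\,j+\tfrac D2-1,\,\tfrac{d-1}2;\ \tfrac{D-1}2,\,\tfrac d2;\ 1\Big)=\prod_{i=0}^{j-1}\frac{(2i+1)(D-d+2i)}{(d+2i)(D-1+2i)}.$$

In particular, $\mu_0=1$ and the sequence is decreasing.

**Definition 2** (Optimal gain). *List $\mu_0,\mu_1,\dots$ in order, repeating $\mu_j$ exactly $n_j$ times. Let $G(r)$ be the sum of the first $r$ entries. Equivalently,*

$$G(r)=\max\Big\{\sum_j\mu_jt_j:\ 0\le t_j\le n_j,\ \sum_jt_j\le r\Big\}. \tag{5}$$

For $r\le r_1=D(D+1)/2$ we have

$$G(r)=1+(r-1)\frac{D-d}{d(D-1)},\qquad\text{so}\qquad G(D)=\frac Dd.$$

In general $\mu_j\le(2j-1)!!\,d^{-j}$, and $\mu_j\ge(2d)^{-j}$ if $d\le D/2$. Moreover, for all $j$ and $L$,

$$\mu_j\min(r,r_j)\le G(r)\le\sum_{i<L}\mu_i\min(r,n_i)+\mu_Lr.$$

Hence, for $d\le D/2$ and $r\le D^{2L}$, the numbers $G(r)$ and $\Gamma_2(r)$ agree up to constants depending only on $L$.

We also use the following bound for a spherical harmonic $Y$ of degree $n$ and $p\ge2$:

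$$\|Y\|_p\le(p-1)^{n/2}\|Y\|_2. \tag{6}$$

It follows from Gaussian hypercontractivity [8, Chapter 5]. Indeed, the homogeneous extension of $Y$ lies in the $n$th Wiener chaos, and its radial factor has $L^p$ norm at least its $L^2$ norm.

## 3 Robustness toward Outliers for Every Hyper-parameter

**Theorem 1.** *For every feature map into $\mathbb R^r$, all $a,b>0$ and every $\kappa\in[0,\infty]$,*

$$\mathbb E_S\,C^o(S)\ \ge\ \frac ba\cdot\frac1{G(r)}\cdot\mathbb E_S\,C^m(S).$$

*In particular, $C^o(S)/C^m(S)\ge b/(aG(r))$ on a set of subspaces of positive probability.*

The theorem has two immediate consequences:

- With $r=D$, no feature map and no hyper-parameter improves Eq. (1) for all subspaces, by any amount. This covers every sampling rate in the interpretation of [14].
- With $r\le D(D+1)/2$, improving Eq. (1) by a factor $t>1$ for all subspaces requires $r\ge tD$.

The second point holds because $G(r)/r$ is nonincreasing. The main difficulty in the proof is that $\Sigma_S$ need not commute with $\Sigma$. We handle this by a weighted second-moment bound.

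Rotate the features so that $\Sigma=\operatorname{Diag}(s_1,\dots,s_r)$, where $s_\alpha>0$ and $\sum_\alpha s_\alpha=1$. In this section, $\phi_\alpha$ denotes a coordinate of $\phi$. The functions $f_\alpha=\phi_\alpha/\sqrt{s_\alpha}$ are orthonormal. Put

$$W_S=\int ff^{\mathrm T}d\sigma_S,\qquad w_{\alpha\beta}=\mathbb E_S\big[(W_S)_{\alpha\beta}^2\big].$$

Note that $\mathbb E_SW_S=I$.

**Lemma 1.** *Let $p,u$ be positive functions on $(0,1]$. Suppose that $p$, $u$ and $pu/s$ are nondecreasing in $s$, and that $p/s$ and $u/s$ are nonincreasing. With $p_\alpha=p(s_\alpha)$ and $u_\alpha=u(s_\alpha)$,*

$$\sum_{\alpha,\beta}p_\alpha u_\beta w_{\alpha\beta}\le G(r)\sum_\alpha p_\alpha u_\alpha.$$

*Derivation.* Let $(c_{\alpha\beta})$ be symmetric and nonnegative, and let $\xi,\eta$ be similarly ordered sequences. Then

$$\sum_{\alpha,\beta}c_{\alpha\beta}\xi_\alpha\eta_\beta\le\sum_\alpha\xi_\alpha\eta_\alpha\sum_\beta c_{\alpha\beta}, \tag{7}$$

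because the difference is $\frac12\sum c_{\alpha\beta}(\xi_\alpha-\xi_\beta)(\eta_\alpha-\eta_\beta)\ge0$.

Set $Q=\sum_\alpha p_\alpha u_\alpha$ and $t_j=\sum_{\alpha,\beta}p_\alpha u_\beta\|\Pi_j(f_\alpha f_\beta)\|_2^2$. By Eq. (4), the left side of the lemma is $\sum_j\mu_jt_j$. By Eq. (5), it suffices to prove that $t_j\le n_jQ$ and $\sum_jt_j\le rQ$.

For the first bound, let $Y$ run over an orthonormal basis of degree $2j$. Bessel's inequality and $\sum_YY^2=n_j$ give

$$\sum_\beta\|\Pi_j(f_\alpha f_\beta)\|_2^2=\sum_Y\sum_\beta\langle f_\alpha Y,f_\beta\rangle^2\le\sum_Y\|f_\alpha Y\|_2^2=n_j.$$

Eq. (7) with the sequences $p,u$ now yields $t_j\le n_jQ$.

For the second bound, take $c_{\alpha\beta}=\int\phi_\alpha^2\phi_\beta^2\,d\sigma$. Its row sums are $s_\alpha$ because $\|\phi\|=1$. Eq. (7) with the sequences $p/s,u/s$ gives

$$\sum_jt_j\le\sum_{\alpha,\beta}c_{\alpha\beta}\frac{p_\alpha}{s_\alpha}\frac{u_\beta}{s_\beta}\le\sum_\alpha\frac{p_\alpha u_\alpha}{s_\alpha}.$$

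Finally, Eq. (7) with $c\equiv1$ and the sequences $pu/s,s$ bounds the last sum by $rQ$. ∎

*Derivation of Theorem 1.* Write $G=G(r)$. If $\kappa=\infty$, Eq. (3) gives

$$\mathbb E_SC^o=b\sum_\alpha s_\alpha^2,\qquad \mathbb E_SC^m=a\sum_{\alpha,\beta}s_\alpha s_\beta w_{\alpha\beta},$$

and Lemma 1 applies with $p=u=s$.

Suppose $\kappa<\infty$. Put

$$\Delta=b\Sigma+\kappa I,\qquad U=\Delta^{-1/2}\Sigma_S\Delta^{-1/2},\qquad u(s)=\frac s{bs+\kappa}.$$

Then $U_{\alpha\beta}=\sqrt{u_\alpha u_\beta}\,(W_S)_{\alpha\beta}$ and $T=\Delta^{1/2}(I+aU)\Delta^{1/2}$. Since $\Sigma$ and $\Delta$ are diagonal and $s_\alpha=\Delta_{\alpha\alpha}u_\alpha$, Eq. (3) gives

$$\frac GbC^o-\frac1aC^m=\sum_\alpha\Delta_{\alpha\alpha}\big[U(Gu_\alpha I-U)(I+aU)^{-1}\big]_{\alpha\alpha}.$$

For $t,c,\tau\ge0$ and $\nu\in\{1,2\}$, considering the cases $t\le c$ and $t>c$ shows that

$$\frac{t(c-t)}{(1+\tau t)^\nu}\ge\frac{t(c-t)}{(1+\tau c)^\nu}. \tag{8}$$

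For each $\alpha$, apply this to the eigenvalues of $U$ with $c=Gu_\alpha$, $\tau=a$ and $\nu=1$, and take the $(\alpha,\alpha)$ entry. We have $\mathbb E_SU_{\alpha\alpha}=u_\alpha$ and $\mathbb E_S(U^2)_{\alpha\alpha}=u_\alpha\sum_\beta u_\beta w_{\alpha\beta}$. Therefore

$$\mathbb E_S\Big[\frac GbC^o-\frac1aC^m\Big]\ge\sum_\alpha p_\alpha\Big(Gu_\alpha-\sum_\beta u_\beta w_{\alpha\beta}\Big),\qquad p(s)=\frac s{1+aGu(s)}.$$

It remains to check the hypotheses of Lemma 1. The function $u$ is nondecreasing, and $u/s=1/(bs+\kappa)$ is nonincreasing. Hence $p/s=1/(1+aGu)$ is nonincreasing and $pu/s=u/(1+aGu)$ is nondecreasing. Finally, $p=(pu/s)(bs+\kappa)$ is nondecreasing. So the right side is nonnegative. ∎

## 4 Attaining the Bound

Let $f=(f_1,\dots,f_r)$ now consist of the first $r$ orthonormal spherical harmonics of even degree, ordered by degree, with $f_1=1$. For $\varepsilon>0$, define

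$$\Lambda_\varepsilon=\operatorname{Diag}(1,\varepsilon,\dots,\varepsilon),\qquad \phi^\varepsilon=\frac{\Lambda_\varepsilon f}{\|\Lambda_\varepsilon f\|}.$$

**Theorem 2.** *The constant $G(r)$ in Theorem 1 cannot be decreased for any $r$. More precisely:*

1. *For $\phi(x)=x$, we have $C^o(S)/C^m(S)=b/(aG(D))$ for all $S,a,b,\kappa$.*
2. *For $r=r_\ell$, $\phi=\phi^\varepsilon$, $\kappa=0$ and any $a,b$, we have $C^o(S)/C^m(S)\to b/(aG(r))$ as $\varepsilon\to0$, uniformly in $S$.*
3. *For any $r$, $\phi=\phi^\varepsilon$ and $\kappa=0$, we have $\frac ab\,\mathbb E_SC^o/\mathbb E_SC^m\to1/G(r)$ when first $\varepsilon\to0$ and then $a/b\to0$.*

*Derivation.* Part 1 is the value found in [14]. It follows from Eq. (3), since $\Sigma=I/D$ and $d\,\Sigma_S$ is the projection onto $S$.

When $\kappa=0$, Eq. (3) gives $C^m+C^o=\operatorname{tr}\Sigma_S=1$. Write $\phi^\varepsilon=\Lambda_\varepsilon g$ with $g=f/\|\Lambda_\varepsilon f\|$. Let $J_S$ and $J$ be the second moment matrices of $g$ under $\sigma_S$ and $\sigma$. Then

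$$C^m(S)=a\operatorname{tr}\big(\Lambda_\varepsilon J_S(aJ_S+bJ)^{-1}J_S\Lambda_\varepsilon\big).$$

As $\varepsilon\to0$, we have $g\to f$ uniformly and $\Lambda_\varepsilon\to e_1e_1^{\mathrm T}$. With $W_S=\int ff^{\mathrm T}d\sigma_S$ and $\bar f_S=W_Se_1=\int f\,d\sigma_S$, it follows that

$$C^m(S)\to a\,\bar f_S^{\mathrm T}(aW_S+bI)^{-1}\bar f_S \tag{9}$$

uniformly in $S$.

As $a/b\to0$, the right side multiplied by $b/a$ tends boundedly to $\|\bar f_S\|^2$. By Eq. (4), $\mathbb E_S\|\bar f_S\|^2=G(r)$. This proves part 3.

For part 2, put $v_S(x)=\langle f(x),\bar f_S\rangle$. At every unit vector $x\in S$, the addition formula and Eq. (4) give

$$v_S(x)=\sum_{j\le\ell}n_j\mu_j=G(r). \tag{10}$$

Thus $W_S\bar f_S=\int fv_S\,d\sigma_S=G(r)\bar f_S$ and $\|\bar f_S\|^2=\int v_S\,d\sigma_S=G(r)$. The limit in Eq. (9) is therefore $aG(r)/(aG(r)+b)$. ∎

For example, $r=D(D+1)/2$ quadratic features attain the gain

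$$G(r)=1+\frac{(D+2)(D-d)}{2d}$$

in the limit $\varepsilon\to0$, on every subspace.

## 5 Allowing Data-Dependent Coefficients

Definition 1 depends on the inner product placed on the features, and the maps $\phi^\varepsilon$ exploit this freedom. We now measure robustness by the coefficients alone, through their squares. For ordinary LSR, the ratio of the squared coefficients on outliers to those on inliers also tends to Eq. (1).

Let $V\subset L^2(\sigma)$ be the span of the features. Consider any method that outputs $Z_{ji}=v_i(x_j)$ for $j\ne i$, where $v_i\in V$ may depend on all the data and on $S$. This includes LSR with a tuned $\lambda$ and other spectral filters of the Gram matrix. It also includes these methods applied after a learned linear transformation of the features. For a set $\Omega$, the best gain available to such a method outside $\Omega$ is

$$\operatorname{gain}_\Omega(S)=\sup_{0\ne v\in V}\frac{\int_{\Omega^c}v^2\,d\sigma_S}{\int v^2\,d\sigma}.$$

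**Theorem 3.** *Let $L\ge1$ be an integer and $r\le D^{2L}$.*

1. *For every $V$ of dimension at most $r$ and every $\delta\in(0,1)$, there is a set $\Omega$, independent of $S$ and with $\sigma(\Omega)\le\delta$, such that*
$$\mathbb E_S\operatorname{gain}_\Omega(S)\le C_L(\log D)^{2L}\,\frac{\Gamma_2(r)}\delta.$$
2. *There is a $V$ of dimension at most $r$ such that every fixed $\Omega$ with $\sigma(\Omega)\le81^{-L}/4$ satisfies*
$$\mathbb E_S\operatorname{gain}_\Omega(S)\ge\frac{G(r)}{4\,(2L)!}.$$

Here and below, $C_L$ and $C_q$ depend only on their subscripts. The theorem can be read as follows:

- The expected fraction of inliers in $\Omega$ is at most $\delta$.
- With probability at least $1-\eta$ over $S$, all inlier columns $i$ of all the methods above satisfy, as $k\to\infty$,
$$\sum_{j\text{ inlier},\ x_j\notin\Omega}Z_{ji}^2\le(1+o(1))\,\frac ab\cdot\frac{C_L(\log D)^{2L}\Gamma_2(r)}{\delta\eta}\sum_{j\text{ outlier}}Z_{ji}^2,$$
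where $j\neq i$. This follows from Markov's inequality and the law of large numbers for the two second moment matrices.
- For $d\le D/2$ and small constant $\delta$, the two parts match up to the logarithmic factor.

We use the iterated noncommutative Khintchine inequality [1, Theorem 2.4], which goes back to [6]. Let $g^{(1)},\dots,g^{(q)}$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $B_{i_1\dots i_q}$ be $r\times r$ matrices. Then

$$\mathbb E\Big\|\sum g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}B_{i_1\dots i_q}\Big\|\le C_q\log^{q/2}(r+m)\,\max\|\text{flattening of }B\|. \tag{11}$$

A flattening is the matrix obtained by joining some of the indices $i_1,\dots,i_q$ to the row index and the others to the column index.

*Derivation of part 1.* Since $\Gamma_2$ is nondecreasing, we may assume that $\dim V=r$. Let $f$ be an orthonormal basis of $V$, and put

$$R=r/\delta,\qquad \Omega=\{\|f\|^2>R\},\qquad h=f\mathbf 1_{\Omega^c}.$$

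Markov's inequality gives $\sigma(\Omega)\le\delta$. We also have $\|h\|^2\le R$, $\int hh^{\mathrm T}d\sigma\preceq I$, and $\operatorname{gain}_\Omega(S)=\|\int hh^{\mathrm T}d\sigma_S\|$.

**Step 1: Gaussian expansion.** Extend $h$ to $\mathbb R^D\setminus\{0\}$ by $h(x)=h(x/\|x\|)$, and let $F=hh^{\mathrm T}$. Let $\Xi$ be a $D\times d$ standard Gaussian matrix and $\theta$ an independent uniform unit vector in $\mathbb R^d$. Define

$$W(\Xi)=\mathbb E_\theta F(\Xi\theta).$$

The column space $S$ of $\Xi$ is uniformly distributed. Given $S$, the direction of $\Xi\theta$ has law $\sigma_S$. Hence $\mathbb E[W\mid S]=\int F\,d\sigma_S$, and Jensen's inequality gives $\mathbb E_S\operatorname{gain}_\Omega(S)\le\mathbb E\|W\|$.

Define the Hermite tensors by

$$e^{\langle s,x\rangle-\|s\|^2/2}=\sum_q\frac{\langle s^{\otimes q},H_q(x)\rangle}{q!}.$$

For standard Gaussian $x$, put $A_q=\mathbb E[F(x)\otimes H_q(x)]$, and put $\Theta_q=\mathbb E\,\theta^{\otimes q}$. Then

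$$F=\sum_q\frac{\langle A_q,H_q\rangle}{q!},\qquad \sum_q\frac{\|A_q\|_F^2}{q!}=\mathbb E\|F\|_F^2\le R^2.$$

Since $\|\theta\|=1$, the generating function shows that $H_q(\Xi\theta)$ is the contraction of $H_q(\Xi)$ with $\theta^{\otimes q}$. Thus $W$ has the orthogonal expansion

$$W=\sum_qW_q,\qquad W_q=\frac{\langle A_q\otimes\Theta_q,H_q(\Xi)\rangle}{q!}.$$

Odd orders vanish, and $\|W_0\|\le1$.

**Step 2: High orders.** Let $\theta'$ be an independent copy of $\theta$. For $q\ge4L$,

$$\|\Theta_q\|_F^2=\mathbb E\langle\theta,\theta'\rangle^q\le(4L-1)!!\,d^{-2L}.$$

Consequently,

$$\mathbb E\Big\|\sum_{q\ge4L}W_q\Big\|\le\Big(\sum_{q\ge4L}\frac{\|A_q\|_F^2\|\Theta_q\|_F^2}{q!}\Big)^{1/2}\le\frac{C_LR}{d^L}\le\frac{C_L\Gamma_2(r)}\delta.$$

The last inequality uses $r\le D^{2L}$.

**Step 3: Decoupling the low orders.** Let $1\le q<4L$, and let $\Xi^{(1)},\dots,\Xi^{(q)}$ be independent copies of $\Xi$. The generating function gives the standard identity

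$$H_q(\Xi)=q^{q/2}\,\mathbb E\Big[\Xi^{(1)}\otimes\dots\otimes\Xi^{(q)}\ \Big|\ \tfrac1{\sqrt q}\sum_t\Xi^{(t)}=\Xi\Big].$$

By Jensen's inequality and Eq. (11), with $m=Dd$,

$$\mathbb E\|W_q\|\le C_L(\log D)^{2L}\max_{i+j=q}\|A^{i,j}\|\,\|\Theta^{i,j}\|, \tag{12}$$

where

$$A^{i,j}=\mathbb E[F\otimes H_{i,j}],\qquad \Theta^{i,j}=\mathbb E\big[\theta^{\otimes i}(\theta^{\otimes j})^{\mathrm T}\big].$$

Here $H_{i,j}$ is $H_q$ arranged as a $D^i\times D^j$ matrix. Eq. (12) holds because each flattening of $A_q\otimes\Theta_q$ is, up to reordering, a Kronecker product $A^{i,j}\otimes\Theta^{i,j}$.

We bound both factors using

$$\|\mathbb E\,\xi\zeta^{\mathrm T}\|^2\le\|\mathbb E\,\xi\xi^{\mathrm T}\|\,\|\mathbb E\,\zeta\zeta^{\mathrm T}\|. \tag{13}$$

**Step 4: The factor $\Theta^{i,j}$.** The tensor $\mathbb E\,\theta^{\otimes2i}$ is the sum over all pairings of $2i$ indices, divided by $d(d+2)\cdots(d+2i-2)$. Let $M$ be an order-$i$ tensor with $\|M\|_F=1$. Consider a pairing with $p\le\lfloor i/2\rfloor$ pairs inside each half. Its contraction with $M\otimes M$ is at most $d^p$, because each partial trace multiplies the Frobenius norm by at most $\sqrt d$. Hence

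$$\mathbb E\langle M,\theta^{\otimes i}\rangle^2\le(2i-1)!!\,d^{-\lceil i/2\rceil}.$$

By Eq. (13),

$$\|\Theta^{i,j}\|^2\le C_q\,d^{-\lceil i/2\rceil-\lceil j/2\rceil}. \tag{14}$$

**Step 5: The factor $A^{i,j}$.** Regard $H_n$ as a vector in $\mathbb R^{D^n}$. Its second moment matrix is at most $n!\,I$. Let $M$ be an $r\times D^n$ matrix with $\|M\|_F=1$. First,

$$\mathbb E(h^{\mathrm T}MH_n)^2\le R\,\mathbb E\|MH_n\|^2\le n!\,R.$$

Next, $\|M^{\mathrm T}h(x)\|$ depends only on the direction of $x$, while $\|H_n(x)\|$ depends only on its length. They are therefore independent, and

$$\mathbb E(h^{\mathrm T}MH_n)^2\le\mathbb E\|M^{\mathrm T}h\|^2\cdot\mathbb E\|H_n\|^2\le n!\,D^n.$$

So the second moment matrix of $h\otimes H_n$ has norm at most $n!\min(R,D^n)$.

The generating function at $s+t$ equals $e^{-\langle s,t\rangle}$ times the product of its values at $s$ and at $t$. Thus $H_{i,j}$ is a signed sum of at most $C_q$ matrices, each equal to $(H_{i-c}H_{j-c}^{\mathrm T})\otimes I_{D^c}$ for some $c\ge0$, up to reordering rows and columns. The corresponding term of $A^{i,j}$ is

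$$\mathbb E\big[(h\otimes H_{i-c})(h\otimes H_{j-c})^{\mathrm T}\big]\otimes I_{D^c}.$$

Eq. (13) now gives

$$\|A^{i,j}\|^2\le C_q\min(R,D^i)\min(R,D^j). \tag{15}$$

**Step 6: Combining the bounds.** For every $i$,

$$\frac{\min(R,D^i)}{d^{\lceil i/2\rceil}}\le\Gamma_2(R)\le\frac{\Gamma_2(r)}\delta.$$

Eqs. (14) and (15) therefore give $\|A^{i,j}\|\|\Theta^{i,j}\|\le C_q\Gamma_2(r)/\delta$. Summing Eq. (12) over $q<4L$, and adding $\|W_0\|$ and Step 2, proves part 1. ∎

*Derivation of part 2.* Let $f$ consist of the first $r'=\min(r,r_L)$ even harmonics, and let $V$ be their span. By Eq. (6) and the Cauchy–Schwarz inequality,

$$\int_\Omega f_\alpha^2\,d\sigma\le9^L\sigma(\Omega)^{1/2}\le\tfrac12.$$

Put $y=\int_{\Omega^c}f\,d\sigma_S$ and $v=\langle y,f\rangle$. Then

$$\int v^2\,d\sigma=\|y\|^2=\int_{\Omega^c}v\,d\sigma_S\le\Big(\int_{\Omega^c}v^2\,d\sigma_S\Big)^{1/2},$$

so $\operatorname{gain}_\Omega(S)\ge\|y\|^2$. If $f_\alpha$ has degree $2j$, Eq. (4) gives

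$$\mathbb E_S\,y_\alpha^2\ge\mu_j\langle f_\alpha\mathbf 1_{\Omega^c},f_\alpha\rangle^2\ge\mu_j/4.$$

Hence $\mathbb E_S\|y\|^2\ge G(r')/4$. Finally, $G(r)/r$ is nonincreasing and $r\le(2L)!\,r'$, so $G(r')\ge G(r)/(2L)!$. ∎

At $r=r_\ell$ with $\ell\ge1$, a nearly extremal function can be computed from the data without knowing $S$. The function

$$x\mapsto\frac1{N^m}\sum_j\big(\langle f(x),f(x_j)\rangle-1\big),$$

summed over all points, converges to $v_S-1$. By Eq. (10), this limit equals $G(r)-1$ on $S$ and has squared $L^2(\sigma)$ norm $G(r)-1$. Its gain is therefore $G(r)-1$, and the unknown scale $1/N^m$ does not affect the gain. For $\ell=1$, it is a centered version of the squared coherence score of Rahmani and Atia [13].

## 6 Limits on the Coefficients of LSR

We finally ask whether the coefficients of LSR itself reach the gain of Theorem 3. Take $\kappa=0$, as in [14]. Let $\mathrm{En}^m(S)$ and $\mathrm{En}^o(S)$ be the limits of $k\sum_jZ_{ji}^2$, summed over inliers and over outliers respectively, and averaged over the inliers $i$. With $f=\Sigma^{-1/2}\phi$ and $W_S=\int ff^{\mathrm T}d\sigma_S$, Eq. (2) gives

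$$\mathrm{En}^m=a\operatorname{tr}\big(W_S^2(aW_S+bI)^{-2}\big),\qquad \mathrm{En}^o=b\operatorname{tr}\big(W_S(aW_S+bI)^{-2}\big).$$

We say that $\phi$ has *leverage at most $K$* if $\|f(x)\|^2\le Kr$ for almost every $x$. Every rotation-invariant feature space has leverage $1$.

**Theorem 4.** *Let $L\ge1$ be an integer, $r\le D^L$ and $\kappa=0$.*

1. *Every feature map into $\mathbb R^r$ with leverage at most $K$ satisfies, for all $a,b$,*
$$\mathbb E_S\,\mathrm{En}^o\ge\frac ba\cdot\frac{\mathbb E_S\,\mathrm{En}^m}{C_LK(\log D)^{L-1}\,\Gamma_1(r)}.$$
2. *Some normalized tensor power, with at most $r$ features and leverage $1$, satisfies for almost every $S$*
$$\lim_{a/b\to0}\ \frac ab\cdot\frac{\mathrm{En}^o}{\mathrm{En}^m}\le\frac{2^LL!}{\Gamma_1(r)}.$$

*Derivation.* Put $\gamma=\mathbb E_S\operatorname{tr}(W_S^2)/r$. Eq. (8) with $\tau=a/b$ and $\nu=2$ gives

$$\frac\gamma b\mathrm{En}^o-\frac1a\mathrm{En}^m\ge\frac{\operatorname{tr}(\gamma W_S-W_S^2)}{(a\gamma+b)^2}.$$

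The right side has mean zero, so it remains to bound $\gamma$.

Let $\psi(x,y)=\langle f(x),f(y)\rangle$. By Eq. (4), $r\gamma=\sum_j\mu_jt_j$, where

$$t_j=\sum_{\alpha,\beta}\|\Pi_j(f_\alpha f_\beta)\|_2^2=\iint\psi(x,y)^2\,n_jP_j(\langle x,y\rangle)\,d\sigma(x)\,d\sigma(y).$$

We have $\sum_jt_j\le\int\|f\|^4d\sigma\le Kr^2$. Also $\iint\psi^2=r$ and $|\psi|\le Kr$.

As in [10], we combine Hölder's inequality with Eq. (6). For $p=2+\log r$,

$$t_j\le r^{1-1/p}(Kr)^{2/p}\,(p-1)^j\sqrt{n_j}\le eKr\,(1+\log r)^jD^j.$$

Therefore

$$\gamma\le K\sum_{j<L}\mu_j\min\big(r,\ e(1+\log r)^jD^j\big)+K\mu_Lr\le C_LK(\log D)^{L-1}\Gamma_1(r).$$

This proves part 1.

For part 2, choose $j\le L$ attaining $\Gamma_1(r)$. If $j=0$, use the constant map. Otherwise let $x'$ consist of the first $D'=\min(D,\lfloor r^{1/j}\rfloor)$ coordinates of $x$, and take $\phi(x)=(x'/\|x'\|)^{\otimes j}$. Its span has dimension

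$$r'=\binom{D'+j-1}{j}\in\Big[\frac{\min(r,D^j)}{2^jj!},\ r\Big].$$

Invariance under orthogonal transformations of $x'$ gives $\|f\|^2=r'$ almost everywhere. Thus $\operatorname{tr}W_S=r'$ for almost every $S$.

On $S$, the features are homogeneous polynomials of degree $j$ divided by a common function, so $\operatorname{rank}W_S\le d^j$. The limit in part 2 is therefore

$$\frac{\operatorname{tr}W_S}{\operatorname{tr}W_S^2}\le\frac{d^j}{r'}\le\frac{2^LL!}{\Gamma_1(r)}.\qquad∎$$

Under the hypotheses of Theorem 4, the exponent $(d/D)^\ell$ of the tensor lifting in [2] is thus optimal for the squared coefficients of LSR with $D^\ell$ features. At $r=D^2$ and $d\le D/2$, LSR gains at most a constant times $K(D/d)^2\log D$, while the rule at the end of Section 5 gains order $D^2/d$.

## 7 Conclusion

We determined how far the robustness factor $d/D$ of LSR can be improved by fixed features in the uniform single-subspace model. For the expected contributions of [14], the best constant is exactly $1/G(r)$, and ordinary LSR attains it at $r=D$. For squared coefficients and polynomially many features, we identified the best gain up to logarithmic factors. It is $\Gamma_2(r)$ for arbitrary rules linear in the features, when $d\le D/2$ and a small exceptional set is removed. It is $\Gamma_1(r)$ for LSR with a fixed hyper-parameter and bounded leverage.

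These results concern the representation in the large-sample limit. They do not bound the final clustering accuracy, and they do not cover learned nonlinear features or sparse and thresholded coefficients.
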